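# On the efficiency of selection criteria in spline regression under sequential sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the choice of the smoothing parameter of a cubic spline when each design point may depend on the earlier responses. The errors are normal with known variance, sampling starts at the two end points, and the loss is squared error at the design points. For regular fixed designs $C_p$ is asymptotically optimal, and its inefficiency of $10/3$ relative to generalized maximum likelihood (GML) is a second order effect. Sequential sampling changes this picture in three ways. (a) If the design points, however chosen, cover some interval densely enough, then GML remains efficient under its Bayesian model, and it attains the optimal rate for curves with a square-integrable second derivative. (b) Within this class of schemes, re-measuring about 5% of the points once can make $C_p$ inconsistent for the smoothing parameter, and a stopping rule can make the curves fitted by $C_p$ and by the extended exponential (EE) criterion inconsistent. (c) Over all sequential schemes, no estimator is asymptotically optimal. Apart from logarithmic terms and a multiple of the oracle loss, the worst-case price of selection is the log-determinant appearing in GML, with sharp constant 1.

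*Key words or phrases:* Smoothing splines – Sequential design – $C_p$ – Generalized maximum likelihood – Oracle inequality

## 1. Introduction

Consider observations

$$y_t=f(x_t)+\varepsilon_t,\qquad t=1,\dots,\nu, \tag{1.1}$$

where $f$ is an unknown function on $[0,1]$ and the $\varepsilon_t$ are independent $N(0,1)$. A *sequential scheme* with budget $n\ge3$ starts with $x_1=0$ and $x_2=1$. From then on it either stops or picks the next point in $[0,1]$, using the past responses and possibly an independent randomization. It must stop at some $\nu\le n$. Ties among the points are allowed.

Write $J(u)=\int_0^1u''^2$ and $\mathbf u=(u(x_1),\dots,u(x_\nu))'$. The cubic smoothing spline minimizes $\|\mathbf y-\mathbf u\|^2+\lambda J(u)$. Its fitted values and its loss are

$$\hat{\mathbf f}_\lambda=A_\lambda\mathbf y,\qquad L(\lambda)=\|\hat{\mathbf f}_\lambda-\mathbf f\|^2 .$$

When the points are fixed in advance, the choice of $\lambda$ is well understood. The $C_p$ choice satisfies $L(\hat\lambda)/\min_\lambda L(\lambda)\to1$ whenever the minimal risk diverges (Li, 1986; see also Kneip, 1994). Aggregation matches the minimal risk up to an additive constant (Bellec and Yang, 2019). Under the Bayesian model behind GML (Wahba, 1985), the $C_p$ estimate of $\lambda$ has $10/3$ times the asymptotic variance of the GML estimate. Stein (1990) conjectured this ratio. Kou (2003) derived it, and found the same value for equally spaced points and for quantiles of a general design density. The EE criterion of Kou and Efron (2002), which builds on Efron (2001), is a compromise between the two.

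Kou's result suggests that the comparison of criteria does not depend on the sampling scheme. We ask whether this survives when the experimenter looks at the data, as in re-measurement, root finding and active learning. It does not. Our results are as follows.

- **GML survives.** Ha et al. (2023) point out that consistency of the marginal likelihood estimate is not guaranteed under sequential sampling, and they modify both the sampling and the criterion. For splines no modification is needed, provided that the realized points cover one interval at resolution $n^{-1/4}$ (Section 4). Under the Bayesian model GML then converges at the fixed-design rate $n^{-1/8}$ and agrees with the exact Bayes rule to second order. No stability condition of the kind used by Lai and Wei (1982) is imposed.

- **$C_p$ and EE do not.** Under the Bayesian model, $C_p$ can be consistent for $\lambda$ only if the scheme leaves the observed information at its fixed-design value. One round of re-measurement can violate this. Another scheme, which also meets the covering condition, drives the loss of $C_p$ and EE to order $n$ for every continuous $f$. The loss of GML under that scheme is $O_P(n^{1/5})$ whenever $J(f)<\infty$.

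- **Li's optimality is unattainable over all schemes, and a sharp bound replaces it.** Let $D(\lambda)$ be the log-determinant in the GML criterion. We give a rule whose loss, for every scheme, every $f$ and every $\lambda$, is with high probability at most the larger of $(1+\eta)D(\lambda)$ and $C_\eta L(\lambda)$, up to logarithmic terms. No estimator can replace $1+\eta$ by a number below 1. Every estimator loses a factor of order $\log n$ to the best spline in some case.

Several of our tools are borrowed. Log-determinant bounds for the noise at a given $\lambda$ come from Abbasi-Yadkori, Pál and Szepesvári (2011), and $D/2$ is essentially the information gain of Srinivas et al. (2010). Our rule follows Lepski (1990), whose method Delattre and Gaïffas (2011) applied to pointwise estimation with martingale errors. The closest lower bounds are those of Khamaru et al. (2021) and Lattimore (2023). They concern estimation and confidence sets under sequential designs, whereas ours concerns competing with the best $\lambda$.

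Section 2 gives eigenvalue bounds, and Section 3 describes the criteria and the likelihood. Section 4 compares the criteria. Section 5 treats arbitrary schemes, and Section 6 contains some discussion. The longer proofs are in the appendix.

## 2. Bounds on the eigenvalues for arbitrary design points

Throughout, $N=n^{1/4}$, and $c,C$ denote positive constants that do not depend on $n$.

Suppose that there are $d$ distinct design points. The eigenvalues of $A_\lambda$ are $1,1$, then

$$a_{\lambda i}=1/(1+\lambda k_i),\qquad 0<k_3\le\dots\le k_d,$$

and then zeros. The orthogonal matrix $U$ of eigenvectors depends only on the design. Put $\mathbf z=U'\mathbf y$, $b_{\lambda i}=1-a_{\lambda i}$ and

$$D(\lambda)=-\sum_i\log b_{\lambda i}.$$

Unrestricted sums over eigenvalues run over $3\le i\le d$. We shall use the standard formula

$$\mathbf v'A_\lambda\mathbf v=\max_u\{2\mathbf v'\mathbf u-\|\mathbf u\|^2-\lambda J(u)\}. \tag{2.1}$$

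It implies $\|(I-A_\lambda)\mathbf f\|^2\le\|\mathbf f-\mathbf u\|^2+\lambda J(u)$ for every $u$.

For $\theta\in L^2[0,1]$, let $u_\theta$ solve $u''=\theta$ with $u(0)=u(1)=0$, and put $\Phi\theta=\mathbf u_\theta$. Let $R$ be the residual projection of straight-line regression on the design points. Set

$$X=R\Phi,\qquad V=X'X,\qquad \mathbf w=R\mathbf y.$$

With $s=1/\lambda$ we have $I-A_\lambda=R(I+sXX')^{-1}$. The nonzero eigenvalues $v_1\ge v_2\ge\cdots$ of $V$ are the numbers $1/k_i$. By the Eckart–Young theorem,

$$\sum_{j>r}v_j\le\|\Phi-\Phi_1\|_{HS}^2\quad\text{whenever }\operatorname{rank}\Phi_1\le r. \tag{2.2}$$

**Proposition 2.1.** *For every design with at most $n$ points,*

$$\operatorname{tr}V\le n,\qquad v_j\le Cnj^{-4},\qquad \sum_ia_{\lambda i}\le D(\lambda)\le C(n/\lambda)^{1/4}.$$

*Proof.* For $\theta=\sqrt2\sin(\pi jx)$ we have $\|\Phi\theta\|^2\le2n/(\pi j)^4$. Hence (2.2) gives $\sum_{j>r}v_j\le\sum_{j>r}2n/(\pi j)^4$. Taking $r=0$ and $r=\lfloor j/2\rfloor$ proves the first two claims. Finally $a\le-\log(1-a)$, and $D(\lambda)\le\int_0^\infty\log\{1+Cn/(\lambda x^4)\}\,dx$. □

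To handle all $\lambda$ at once we use the grid $\sigma_j=(1+1/n)^j-1$. For $\sigma_{j-1}\le s\le\sigma_j$,

$$D(1/\sigma_j)-D(1/s)\le\frac{1+s}{n}\sum_l\frac{v_l}{1+sv_l}\le\frac{1+s}{n}\min\Big(n,\frac ns\Big)\le2. \tag{2.3}$$

## 3. Selecting the smoothing parameter from sequential data

### 3.1. The criteria

The GML choice $\hat\lambda^{GML}$ minimizes

$$G(\lambda)=\mathbf y'(I-A_\lambda)\mathbf y+D(\lambda)$$

over $(0,\infty]$. For $p>1$ and $q\ge1$, the $(p,q)$-criterion of Kou (2003) chooses a minimizer $\hat\lambda^{(p,q)}\in[0,\infty]$ of

$$\sum_i\Big[c_qb_{\lambda i}^{p/q}|z_i|^{2/q}-\frac p{p-1}b_{\lambda i}^{(p-1)/q}\Big],\qquad c_q=1/E|N(0,1)|^{2/q}. \tag{3.1}$$

The case $(2,1)$ is $C_p(\lambda)=\sum_i(b_{\lambda i}^2z_i^2-2b_{\lambda i})$. The case $(\frac32,\frac32)$ is EE.

### 3.2. The marginal likelihood

In the Bayesian model, $f$ is $u_\theta$ plus a line with a flat prior, where $\theta$ is Gaussian white noise with covariance $sI$ and $s=1/\lambda$. We make the model proper by conditioning on arbitrary fixed values of $y_1,y_2$. Thus $\theta$ and the errors are independent, $f(0)=y_1-\varepsilon_1$ and $f(1)=y_2-\varepsilon_2$.

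Call this law $\mathbb P_s$. Write $\mathbb P_\Gamma$ when the covariance of $\theta$ is a general bounded operator $\Gamma\succeq0$, and $\mathbb P_f$ for the law under a fixed $f$. Define

$$\Sigma=I+X\Gamma X',\qquad G_\Gamma=\mathbf w'\Sigma^{-1}\mathbf w+\log\det\Sigma .$$

We abbreviate $G_{sI}=G(1/s)$ to $G_s$.

**Proposition 3.1.** *For every scheme, every event $E$ determined by the data and every real $x$,*

$$\mathbb P_{\Gamma_0}(E,\ G_\Gamma\le G_{\Gamma_0}+x)\le e^{x/2}\,\mathbb P_\Gamma(E), \tag{3.2}$$

$$\mathbb P_f(E,\ G_\Gamma\le\|\boldsymbol\varepsilon\|^2+x\mid y_1,y_2)\le n\,e^{(x+\varepsilon_1^2+\varepsilon_2^2)/2}\,\mathbb P_\Gamma(E). \tag{3.3}$$

*Proof.* Fix the randomization. Given $f$, the density of $(y_3,\dots,y_\nu)$ on the set of stopped sequences is

$$(2\pi)^{1-\nu/2}\exp\Big\{-\tfrac12\sum_{t\ge3}(y_t-f(x_t))^2\Big\}.$$

Here the $x_t$ are functions of the $y$'s alone. So we may integrate over the line and over $\theta$ as for a fixed design, which gives

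$$(2\pi)^{1-\nu/2}\Big\{\nu\sum_t(x_t-\bar x)^2\Big\}^{-1/2}e^{-G_\Gamma/2}.$$

The quantity in braces is at most $n^2$. Both claims follow by a change of measure. □

The same calculation shows that posterior distributions have their fixed-design form. In particular, under $\mathbb P_{1/\lambda}$,

$$\mathbf f\mid\text{data}\sim N(\hat{\mathbf f}_\lambda,A_\lambda). \tag{3.4}$$

The next result is a version of the bound of Abbasi-Yadkori et al. (2011) that is uniform in $\lambda$. Put

$$W(\lambda)=D(\lambda)+15\log n+4\log\{1+\log(1+1/\lambda)\}.$$

**Corollary 3.2.** *For every scheme and every $f$, with $\mathbb P_f$-probability at least $1-2/n$,*

$$\|A_\lambda\boldsymbol\varepsilon\|^2\le\boldsymbol\varepsilon'A_\lambda\boldsymbol\varepsilon\le W(\lambda)\quad\text{for all }\lambda\in(0,\infty].$$

*Proof.* For fixed $f$ the scheme can be viewed as driven by the errors, so we may take $f=0$. With probability $1-1/n$ we have $\varepsilon_1^2+\varepsilon_2^2\le2\log n$. Apply (3.3) at each $\sigma_j$, $j\ge1$, with $x=-6\log n-4\log(j+1)$. Outside a further event of probability $1/n$,

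$$\boldsymbol\varepsilon'A_{1/\sigma_j}\boldsymbol\varepsilon\le D(1/\sigma_j)+6\log n+4\log(j+1)\quad\text{for all }j\ge1.$$

For $s\in[\sigma_{j-1},\sigma_j]$, use $A_{1/s}\preceq A_{1/\sigma_j}$, (2.3) and $j+1\le2n\{1+\log(1+s)\}$. □

## 4. Marginal Bayesian efficiency under sequential sampling

Fix an interval $I_0\subset[0,1]$ of positive length and a number $\rho\in(0,1]$. Define

$$F_n=\{\text{every subinterval of }I_0\text{ of length }n^{-1/4}/\rho\text{ contains at least }\rho n^{3/4}\text{ of the }x_t\}.$$

A sequence of schemes is *exploring* under a given law if the probability of $F_n$ tends to 1 for some $I_0$ and $\rho$. For example, it suffices to spend a fixed fraction of the budget on a grid, whatever is done with the rest. The condition also allows every point after the first two to depend on the responses.

**Theorem 4.1.** *Let $\hat\lambda=\hat\lambda^{GML}$.*

*(a) Suppose that the Bayesian model holds with a fixed $\lambda_0\in(0,\infty)$, and that the schemes are exploring. Then*

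$$\log(\hat\lambda/\lambda_0)=O_P(n^{-1/8}),\qquad L(\hat\lambda)-L(\lambda_0)=O_P(1),$$

*while $L(\lambda_0)$ has exact order $n^{1/4}$ in probability. Moreover, give $\log\lambda$ any continuous, compactly supported prior density that is positive at $\log\lambda_0$, and let $\hat{\mathbf f}^{\pi}$ be the resulting posterior mean. Then $\|\hat{\mathbf f}_{\hat\lambda}-\hat{\mathbf f}^\pi\|\to0$ in probability.*

*(b) Suppose that $f$ is fixed, $J(f)<\infty$, and the schemes are exploring under $\mathbb P_f$. Then $L(\hat\lambda)=O_P(n^{1/5})$.*

*Proof.* See the appendix.

The last claim of (a) is the sense in which GML is efficient. It matches the exact Bayes rule even on the $O(1)$ scale on which estimating $\lambda$ has a cost. The rate in (b) is the minimax rate for equally spaced points (Speckman, 1985).

The main difficulty is that the scheme may steer towards points that carry little information about $\lambda$, so the $z_i$ have no usable distribution. We therefore split $\lambda$ into two parameters. One governs a block of well-determined coefficients of $f$, and the other governs the rest. The likelihood is strongly curved in the first direction and the mixed derivative is small. Inequality (3.2) prevents the second direction from cancelling the first.

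We turn to $C_p$. Let dots denote derivatives in $\log\lambda$. Since $\dot b_{\lambda i}=a_{\lambda i}b_{\lambda i}$, direct differentiation gives

$$\dot C_p=2\sum_ia_{\lambda i}b_{\lambda i}(b_{\lambda i}z_i^2-1)=\dot G-\Big(\ddot G-\sum_ia_{\lambda i}^2\Big). \tag{4.1}$$

Here $\ddot G/2$ is the observed information, and $\sum_ia_{\lambda i}^2/2$ would be the Fisher information had the same points been fixed in advance. Under the Bayesian model and any scheme, Step 2 of the proof of Theorem 4.1 shows that $\dot G(\lambda_0)=O_P(N^{1/2})$, and that $\ddot C_p=O_P(N)$ near $\lambda_0$. So $C_p$ can be consistent only if the two informations differ by $o_P(N)$.

A natural scheme violates this. First observe $\lfloor n/2\rfloor$ equally spaced points, and let $A$ be their smoothing matrix at $\lambda_0$. Form the smoothed residuals $\mathbf r=A(I-A)\mathbf y$, whose variances under the model are $\omega_j=[A^2(I-A)]_{jj}$. Then take one more observation at each point with $r_j^2\ge4\omega_j$. On average about 4.6% of the points are re-measured. The scheme is exploring, so Theorem 4.1 applies to it.

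**Theorem 4.2.** *Under this scheme and the Bayesian model with parameter $\lambda_0$, there is $c>0$ such that any local or global minimizer $\hat\lambda$ of $C_p$, chosen from the data, satisfies*

$$|\log(\hat\lambda/\lambda_0)|\ge c\quad\text{and}\quad L(\hat\lambda)\ge(1+c)L(\lambda_0)$$

*with probability tending to 1.*

*Proof.* See the appendix.

With more feedback the failure is complete. The next scheme applies "sampling to a foregone conclusion" (Anscombe, 1954) at each point of a grid, with a bounded number of replicates.

**Theorem 4.3.** *For each $p>1$ and $q\ge1$ there are $c>0$ and a sequence of schemes, exploring under every law, such that for every continuous $f$,*

$$\mathbb P_f\{L(\hat\lambda^{(p,q)})\ge cn\}\to1 .$$

*One sequence can serve for both $C_p$ and EE.*

*Proof.* See the appendix.

## 5. The price of selection for general sampling schemes

We now drop all assumptions on the scheme and on $f$. Fix $\eta\in(0,1]$. Call $\lambda\in(0,\infty]$ *acceptable* if

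$$\|\hat{\mathbf f}_\mu-\hat{\mathbf f}_\lambda\|\le(1+\eta)\sqrt{W(\mu)}\quad\text{for all }0<\mu\le\lambda .$$

The function $W$ is continuous and decreasing, with $W(0+)=\infty$. So the acceptable set is nonempty and closed in $(0,\infty]$. Let $\hat\lambda_\eta$ be its largest element.

**Theorem 5.1.** *For every scheme and every function $f$, with probability at least $1-2/n$,*

$$L(\hat\lambda_\eta)\le\inf_{\lambda>0}\ \max\big\{(1+2\eta)^2\,W(\lambda),\ (3+2/\eta)^2\,L(\lambda)\big\}. \tag{5.1}$$

*Proof.* Work on the event of Corollary 3.2 and fix $\lambda$. For $\mu\le\lambda'\le\lambda$ we have $0\le a_{\mu i}-a_{\lambda'i}\le a_{\mu i}(1-a_{\lambda i})$. Therefore

$$\|\hat{\mathbf f}_\mu-\hat{\mathbf f}_{\lambda'}\|\le\|A_\mu(\mathbf y-\hat{\mathbf f}_\lambda)\|\le\sqrt{W(\mu)}+\sqrt{L(\lambda)}. \tag{5.2}$$

If $L(\lambda)\le\eta^2W(\lambda)$, then $\lambda$ is acceptable. Hence $\hat\lambda_\eta\ge\lambda$, and

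$$\sqrt{L(\hat\lambda_\eta)}\le(1+\eta)\sqrt{W(\lambda)}+\sqrt{L(\lambda)}\le(1+2\eta)\sqrt{W(\lambda)}.$$

Otherwise choose $\lambda'<\lambda$ with $\eta^2W(\lambda')=L(\lambda)$. By (5.2), $\lambda'$ is acceptable. Passing from $\hat\lambda_\eta$ to $\lambda'$ and then to $\lambda$ gives

$$\sqrt{L(\hat\lambda_\eta)}\le(2+\eta)\sqrt{W(\lambda')}+2\sqrt{L(\lambda)}=(3+2/\eta)\sqrt{L(\lambda)}.\qquad\square$$

**Corollary 5.2.** *On the same event, with $C$ depending only on $\eta$,*

$$L(\hat\lambda_\eta)\le C\{(nJ(f))^{1/5}+\log n\},$$

$$L(\hat\lambda_\eta)\le C\log n\ \inf_{\lambda\ge n^{-4}}\{L(\lambda)+\operatorname{tr}A_\lambda\}. \tag{5.3}$$

*Proof.* We have $L(\lambda)\le2\lambda J(f)+2W(\lambda)$ and $W(\lambda)\le C(n/\lambda)^{1/4}+15\log n$. Optimizing over $\lambda$ gives the first bound. For the second, apply $\log(1+x)\le\frac x{1+x}\{1+\log(1+x)\}$ to $x=v_j/\lambda\le n^5$. This yields $W(\lambda)\le C\log n\cdot\operatorname{tr}A_\lambda$. □

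Both the constant in front of $W$ in (5.1) and the factor $\log n$ in (5.3) are optimal. The scheme that shows this consists of many copies of the root-finding recursion of Robbins and Monro (1951).

**Theorem 5.3.** *Fix $0<\gamma<1/5$ and put $M=\lfloor n^\gamma\rfloor$. There are schemes and numbers $\lambda_n\to\infty$ with the following property. Let $\tilde{\mathbf f}$ be any estimator, possibly using knowledge of the scheme, such that $\|\tilde{\mathbf f}\|^2=o_P(M\log n)$ when $f=0$. Then there are functions $f_n$ with $J(f_n)\le1$ under which, with probability tending to 1,*

$$L(\lambda_n)+\operatorname{tr}A_{\lambda_n}\le CM,\qquad W(\lambda_n)\le(1-5\gamma+o(1))M\log n,$$

$$\|\tilde{\mathbf f}-\mathbf f_n\|^2=(1-5\gamma+o(1))M\log n .$$

*Proof.* See the appendix.

*Remark.* When $f=0$, Corollary 3.2 gives $L(\infty)\le W(\infty)=15\log n$. So the hypothesis of Theorem 5.3 holds for any estimator that obeys a bound of the form (5.1) or (5.3). Consequently, no estimator achieves any of the following with probability tending to 1 uniformly over $J(f)\le1$:

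- (5.1) with a constant below 1 in front of $W$, whatever the constant in front of $L$;
- (5.3) with $o(\log n)$ in place of $C\log n$;
- a loss of $(1+o(1))\min_\lambda L(\lambda)$.

## 6. Discussion

For fixed designs, degrees of freedom measure how much noise a smoother absorbs, and $C_p$ is built on this fact. Under sequential sampling the worst-case measure is the log-determinant, which GML already contains. Criteria with $p>1$ charge a bounded amount for each fitted coordinate, and a stopping rule can exceed any bounded charge.

Two limitations should be noted. We do not know whether the exploring condition can be removed from Theorem 4.1. Also, the scheme of Theorem 5.3 is strongly clustered, so the theorem leaves open whether some new criterion is asymptotically optimal over exploring schemes.

## Appendix: Detailed proofs

We begin with a preliminary estimate of some coefficients of $f''$. Its accuracy cannot be spoiled by the scheme.

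**Lemma A.1.** *Let $0<\eta<1$, let $K\le\rho|I_0|N$ be an integer, and suppose that $\ell=\lfloor\eta K\rfloor\ge3$. There is a nonrandom orthogonal projection $P$ of rank $\ell$ on $L^2[0,1]$, and on $F_n$ a linear map $S:\mathbb R^\nu\to L^2[0,1]$ determined by the design, with the following properties. On $F_n$,*

$$P\preceq C\eta^4(I+V). \tag{A.1}$$

*On $F_n$, outside an event of probability at most $2e^{-K}$,*

$$\|S\mathbf y-Pf''\|^2\le\begin{cases}C\eta^4(sK+K^5/n)&\text{under }\mathbb P_s,\\ C\eta^4(J(f)+K^5/n)&\text{under }\mathbb P_f.\end{cases} \tag{A.2}$$

*Here $C$ depends only on $\rho$ and $I_0$.*

*Proof.* Divide $I_0$ into $K$ equal cells. On $F_n$ each cell contains at least $r=\lceil cn/K\rceil$ points. For a vector $\mathbf v$, let $\bar v_j$ be its average over the first $r$ points that fall in cell $j$. Let $\mathcal I\mathbf v$ interpolate linearly the pairs $(\bar x_j,\bar v_j)$ with $j$ odd, and extend it linearly to the ends of $I_0$.

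Consecutive nodes are between one and three cell lengths apart. So on each cell, $\mathcal I\mathbf v$ is a combination, with bounded coefficients, of averages from at most three cells away. Also, $\mathcal I$ reproduces straight lines. Subtracting a tangent line on each cell for the second bound, we obtain

$$\int_{I_0}(\mathcal I\mathbf v)^2\le\frac Cn\sum_jr\bar v_j^2\le\frac Cn\|\mathbf v\|^2,\qquad\int_{I_0}(\mathcal I\mathbf u-u)^2\le\frac C{K^3}\sum_j\operatorname{osc}_j(u')^2, \tag{A.3}$$

where $\operatorname{osc}_j$ is the oscillation on cell $j$.

The last sum is at most $J(u)/K$. For $u=f$ under $\mathbb P_s$, it is at most $s/K$ times a sum of $K$ independent squared ranges of standard Brownian motion on $[0,1]$. These have an exponential moment, so the sum in (A.3) is at most $Cs$ with probability at least $1-e^{-K}$.

Let $\psi_1,\dots,\psi_\ell$ be orthonormal rescaled copies of one smooth bump, supported inside $\ell$ equal subintervals of $I_0$. Let $P$ project onto their span, and put

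$$S\mathbf v=\sum_i\psi_i\int(\mathcal I\mathbf v)\psi_i''.$$

Then $Pu''=\sum_i\psi_i\int u\psi_i''$, and $\sum_i(\int g\psi_i'')^2\le C\ell^4\int_{I_0}g^2$ for every $g$. Since $S$ annihilates lines, $S\Phi=SX$. Hence (A.3) gives

$$\|P\theta\|\le\|P\theta-S\Phi\theta\|+\|SX\theta\|\le C\eta^2(\|\theta\|+\|X\theta\|),$$

which is (A.1).

For (A.2) it remains to bound the noise. Let $\zeta_j$ be $r^{-1/2}$ times the sum of the errors at the first $r$ (or fewer) points of cell $j$. Whether time $t$ contributes to $\zeta_j$ is decided before $\varepsilon_t$ is drawn. The exponential supermartingale therefore gives $Ee^{h'\zeta}\le e^{\|h\|^2/2}$ for all $h\in\mathbb R^K$. Averaging over $h\sim N(0,I/2)$ gives $Ee^{\|\zeta\|^2/4}\le2^{K/2}$. So $\|\zeta\|^2\le6K$ with probability at least $1-e^{-K}$. On $F_n$ we have $\|\zeta\|^2=\sum_jr\bar\varepsilon_j^2$, and (A.3) completes the proof. □

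### Proof of Theorem 4.1(a)

Put $s_0=1/\lambda_0$ and use Lemma A.1 with $K=\lfloor\rho|I_0|N\rfloor$. Inequalities between random quantities are understood to hold with probability tending to 1.

**Step 1: consistency.** We use tests, in the manner of Le Cam (1973), to show that for each neighbourhood $\mathcal N$ of $s_0$ there is $c>0$ with

$$\inf_{s\notin\mathcal N}G_s\ge G_{s_0}+cN. \tag{A.4}$$

Under $\mathbb P_s$ we have $\|P\theta\|^2\sim s\chi^2_\ell$. For small $\eta$, (A.2) and the chi-squared tail bounds show that

$$\big|\ell^{-1/2}\|S\mathbf y\|-\sqrt s\big|\le\eta(1+\sqrt s) \tag{A.5}$$

holds on $F_n$ outside an event of $\mathbb P_s$-probability $Ce^{-cN}$. This is uniform in $s\ge0$.

Let $E$ be the event that $F_n$ occurs and (A.5) holds with $s=s_0$. Then $\mathbb P_{s_0}(E)\to1$. Given any neighbourhood of $s_0$, we can take $\eta$ so small that $E$ contradicts (A.5) for every $s$ outside it. For such $s$ we have $\mathbb P_s(E)\le Ce^{-cN}$, and (3.2) gives

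$$\mathbb P_{s_0}(E,\ G_s\le G_{s_0}+cN)\le Ce^{-cN/2}.$$

Sum this over those of the $O(n^3)$ grid points covering $[0,e^{n^2}]$ that lie outside a slightly smaller neighbourhood than $\mathcal N$. By (2.3), $G_{\sigma_j}\le G_s+2$ for $s\in[\sigma_{j-1},\sigma_j]$. This proves (A.4) for $s\le e^{n^2}$.

For larger $s$, note that (A.1) with small $\eta$ forces $v_1\ge1$. Hence $G_s\ge n^2$, while $G_{s_0}\le\|\mathbf w\|^2+CN=O_P(n)$.

**Step 2: bounds on derivatives.** This step does not use $F_n$. Put $P_1=P$, $P_2=I-P$ and

$$H(t_1,t_2)=G_\Gamma,\qquad\Gamma=s_0(e^{t_1}P_1+e^{t_2}P_2),\qquad|t_1|,|t_2|\le1 .$$

Let $M_i=\Sigma^{-1/2}X\Gamma P_iX'\Sigma^{-1/2}$ and $\xi=\Sigma^{-1/2}\mathbf w$. Then $M_i\succeq0$ and $M_0:=M_1+M_2=I-\Sigma^{-1}\preceq I$.

Each partial derivative of $H$ of order one to three is a fixed linear combination of terms $\operatorname{tr}(M_{i_1}\cdots M_{i_k})$ and $\xi'M_{i_1}\cdots M_{i_k}\xi$ with $k\ge1$. These are bounded in absolute value by $\operatorname{tr}M_0$ and $\xi'M_0\xi$ respectively. Proposition 2.1 gives $\operatorname{tr}M_0\le CN$.

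Write $Q_\Gamma=\mathbf w'\Sigma^{-1}\mathbf w$, which decreases in $\Gamma$. Monotonicity and comparison eigenvalue by eigenvalue give

$$\xi'M_0\xi\le2(Q_\Gamma-Q_{2\Gamma})\le2(Q_{s_0/e}-Q_{2es_0})\le C(Q_{s_0}-Q_{2s_0}).$$

By (3.2), $Q_{s_0}-Q_{2s_0}\le D(\lambda_0/2)+O_P(1)$. So all these derivatives are bounded by $CN$, uniformly on the square. On the diagonal $t_1=t_2$ we have also shown that

$$\sum_ia_{\lambda i}b_{\lambda i}z_i^2=\xi'M_0\xi\le CN. \tag{A.6}$$

By (3.2) again, $H(t_1,t_2)\ge H(0,0)-O_P(1)$ along any nonrandom sequence of arguments. Apply this with one coordinate equal to $\pm N^{-1/2}$ and the other zero, and then at $(0,\pm N^{-1/3})$. Taylor's formula gives, at the origin,

$$\partial_iH=O_P(N^{1/2}),\qquad\partial_2^2H\ge-O_P(N^{2/3}). \tag{A.7}$$

**Step 3: curvature.** At the origin put

$$\mathcal B=(I+s_0V)^{-1},\qquad\mathcal A=I-\mathcal B,\qquad m=\sqrt{s_0}\,X'\Sigma^{-1}\mathbf w.$$

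Differentiation gives

$$\partial_iH=\operatorname{tr}(P_i\mathcal A)-\|P_im\|^2,$$

$$\partial_i\partial_jH=2m'P_i\mathcal AP_jm-\operatorname{tr}(P_i\mathcal AP_j\mathcal A)+1_{\{i=j\}}\partial_iH .$$

By (A.1), $P\preceq\delta\mathcal B^{-1}$ with $\delta=C\eta^4$, and so $\|P\mathcal BP\|\le\delta$. Hence $(1-\delta)\ell\le\operatorname{tr}(P\mathcal A)\le\ell$. By (A.7), $\|Pm\|^2=\operatorname{tr}(P\mathcal A)+O_P(N^{1/2})$ and $\|m\|^2\le CN$. It follows that

$$\partial_1^2H\ge\{2(1-\delta)^2-1\}\ell-O_P(N^{1/2}).$$

Since $P_1\mathcal AP_2=-P_1\mathcal BP_2$, we also have

$$|\partial_1\partial_2H|\le2\sqrt\delta\,\|Pm\|\,\|m\|+\delta\ell\le C\eta^{5/2}N .$$

Now $\ell\ge c\eta N$, where $c$ and $C$ do not depend on $\eta$. Fix $\eta$ small and put $g(t)=H(t,t)$. The last two displays and (A.7) give $g''(0)\ge\ell/2$. By the bound on third derivatives, $g''\ge cN$ on a fixed interval $[-\tau,\tau]$.

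**Step 4: conclusions.** By (A.4), $\hat t=\log(\lambda_0/\hat\lambda)$ lies inside this interval. Thus $|\hat t|\le|g'(0)|/(cN)=O_P(N^{-1/2})$.

By (A.6), the first two derivatives of the fitted vector in $t$ have squared norm at most $CN$. So $\|\hat{\mathbf f}_{\hat\lambda}-\hat{\mathbf f}_{\lambda_0}\|=O_P(1)$. By (3.4), every data-dependent $\lambda$ satisfies

$$L(\lambda)-L(\lambda_0)=\|\hat{\mathbf f}_\lambda-\hat{\mathbf f}_{\lambda_0}\|^2+O_P(\|\hat{\mathbf f}_\lambda-\hat{\mathbf f}_{\lambda_0}\|). \tag{A.8}$$

Also $L(\lambda_0)=\operatorname{tr}A_{\lambda_0}+O_P(N^{1/2})$, and $(1-\delta)\ell\le\operatorname{tr}A_{\lambda_0}\le CN$. This proves the claims about the loss.

The posterior density of $t$ is proportional to $\pi(t)e^{-g(t)/2}$, where $\pi$ is its prior density. By (A.4) the mass outside $[-\tau,\tau]$ is $O(e^{-cN})$. This is negligible, because any two fits differ by at most $\|\mathbf w\|=O_P(\sqrt n)$.

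Inside the interval, put $h=\{g''(\hat t)/2\}^{1/2}(t-\hat t)$. Then $\{g(t)-g(\hat t)\}/2$ equals $h^2/2+O(|h|^3N^{-1/2})$, and it is at least $ch^2$. By dominated convergence, $t-\hat t$ has posterior mean $o_P(N^{-1/2})$ and posterior second moment $O_P(N^{-1})$. Expanding the fitted vector to second order about $\hat t$ gives $\|\hat{\mathbf f}^\pi-\hat{\mathbf f}_{\hat\lambda}\|=o_P(1)$. □

### Proof of Theorem 4.1(b)

By (2.1) and Proposition 2.1,

$$G(\hat\lambda)\le G(n^{1/5})\le\|\boldsymbol\varepsilon\|^2+C_1n^{1/5}. \tag{A.9}$$

Use Lemma A.1 with a small fixed $\eta$ and $K=\lceil C_2n^{1/5}\rceil$. Under $\mathbb P_s$, on $F_n$,

$$\|S\mathbf y\|\ge c\sqrt{sK}-C\sqrt{K^5/n}$$

outside an event of probability $Ce^{-cK}$. The constants do not depend on $C_2$ or $s$. Choose $C_2$ with $cC_2>C_1$.

By (A.2), the event $E=F_n\cap\{\|S\mathbf y\|\le C_3\}$ has $\mathbb P_f$-probability tending to 1 for large $C_3$. For a large $C_4$, we have $\mathbb P_s(E)\le Ce^{-cK}$ whenever $s\ge C_4n^{-1/5}$. Apply (3.3) with $x=C_1n^{1/5}+2$ at these grid points, and treat $s>e^{n^2}$ as in Step 1. In view of (A.9), $\hat\lambda\ge\lambda_*:=n^{1/5}/C_4$ with probability tending to 1.

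Let $u=\hat f_{\hat\lambda}-f$ and $Z=\|\mathbf u\|^2+\lambda_*J(u)$. From (A.9),

$$\|\mathbf u\|^2+\lambda_*J(\hat f_{\hat\lambda})\le2\boldsymbol\varepsilon'\mathbf u+C_1n^{1/5}.$$

By (2.1) and Corollary 3.2, $(\boldsymbol\varepsilon'\mathbf u)^2\le W(\lambda_*)Z\le Cn^{1/5}Z$. Since $J(u)\le2J(\hat f_{\hat\lambda})+2J(f)$, we get $Z\le C(n^{1/5}Z)^{1/2}+Cn^{1/5}$. Thus $Z\le Cn^{1/5}$. □

### Proof of Theorem 4.2

Let $m,\mathcal A,\mathcal B$ be as in Step 3, computed from the first stage. A subscript $+$ refers to the complete data. After the first stage, $\theta/\sqrt{s_0}$ has posterior mean $m$ and posterior covariance $\mathcal B$, and $m\sim N(0,\mathcal A)$. Put $\Delta=\mathcal B-\mathcal B_+$. Given the first stage, $m_+-m\sim N(0,\Delta)$.

The squared coordinates of $m$ in the eigenbasis of $V$ are $a_{\lambda_0i}b_{\lambda_0i}z_i^2$. So by (4.1),

$$Y:=\tfrac12\dot C_p(\lambda_0)=m'\mathcal Bm-\operatorname{tr}(\mathcal A\mathcal B).$$

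A direct calculation gives

$$E(Y_+\mid\text{first stage})=Y-\{m'\Delta m-\operatorname{tr}(\mathcal A\Delta)\}.$$

The conditional variance is at most $4\|m\|^2+2\operatorname{tr}\Delta=O_P(N)$. Also $Y=O_P(N^{1/2})$, because the first design is fixed.

Let $\mathcal J$ be the set of re-measured points. The posterior covariance of $\theta/\sqrt{s_0}$ with $f(x_j)$ is the $j$th column $h_j$ of $\sqrt{s_0}\,\mathcal BX'$. It satisfies $h_j'm=r_j$ and $h_j'\mathcal Ah_j=\omega_j$. By (3.4), the predictive covariance of the new responses lies between $I$ and $2I$. Gaussian conditioning therefore gives

$$\tfrac12\sum_{j\in\mathcal J}h_jh_j'\preceq\Delta\preceq\sum_{j\in\mathcal J}h_jh_j'.$$

Consequently

$$m'\Delta m-\operatorname{tr}(\mathcal A\Delta)\ge\sum_{j\in\mathcal J}(\tfrac12r_j^2-\omega_j)\ge\sum_j\omega_j1\{r_j^2\ge4\omega_j\}.$$

The right side has mean $\Pr(\chi_1^2\ge4)\sum_ia_{\lambda_0i}^2b_{\lambda_0i}$. This is at least $cN$, since $ci^4/n\le k_i\le Ci^4/n$ for equally spaced points (Kou, 2003, Corollary 2.2). The indicators are even functions of normal variables. By their Hermite expansions, the covariance of any two is at most the squared correlation of the corresponding $r_j$. So the variance of the sum is at most $\sum_ia_{\lambda_0i}^4b_{\lambda_0i}^2\le CN$.

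We conclude that $Y_+\le-cN$ and $m'\Delta m\ge cN$. By (A.6), $|\ddot C_p|\le CN$ near $\lambda_0$. Hence $C_p$ has no stationary point in a fixed neighbourhood of $\lambda_0$, which is the first claim.

Outside that neighbourhood, $|a_{\lambda i}-a_{\lambda_0i}|\ge c\,a_{\lambda_0i}b_{\lambda_0i}$. Thus

$$\|\hat{\mathbf f}_{\hat\lambda}-\hat{\mathbf f}_{\lambda_0}\|^2\ge c\,m_+'\mathcal A_+\mathcal B_+m_+.$$

No point is observed more than twice, so $V_+\preceq2V$ and hence $\Delta\preceq\mathcal B_+$. Clearly $\Delta\preceq\mathcal A_+$. Writing $x=\mathcal A_+x+\mathcal B_+x$, we get

$$x'\Delta x\le2x'\mathcal A_+\mathcal B_+\mathcal A_+x+2x'\mathcal B_+\mathcal A_+\mathcal B_+x=2x'\mathcal A_+\mathcal B_+x .$$

Finally, $m_+'\Delta m_+\ge m'\Delta m-O_P(N^{1/2})\ge cN$. The second claim now follows from (A.8) and $L(\lambda_0)\le CN$. □

### Proof of Theorem 4.3

**The scheme.** Observe each of $\lfloor n^{1/3}\rfloor$ equally spaced pilot sites $\lfloor n^{1/3}\rfloor$ times. Interpolate their averages linearly to get $\bar f$. Then $\sup|\bar f-f|\to0$ in probability.

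Let $\kappa$ and $T$ be constants, to be chosen. Take $M=\lfloor n/(2T)\rfloor$ new sites, one in each of $M$ equal cells. At site $j$ let $w_j=\sqrt{\tau_j}(\bar y_j-\bar f_j)$, where $\tau_j$ is the number of observations there. Sample until $|w_j|\ge\kappa$ or $\tau_j=T$. This scheme is exploring, and $d=M+o(M)$.

Call a new site *good* if $\kappa\le|w_j|\le\kappa'$. Given $\kappa$, the law of the iterated logarithm lets us choose $T$, and then $\kappa'$, with the following property. Given a sufficiently accurate pilot, each new site is good with probability at least $0.9$, independently of the others. So with probability tending to 1, at most $d/4$ of all the sites are not good.

**The coordinates are large.** Condition on the pilot, on all $\tau_j$ and $|w_j|$, and on the $w_j$ at sites that are not good. This fixes $U$. The stopping rule is symmetric, so the remaining signs are independent, with odds $\exp\{2(f_j-\bar f_j)\sqrt{\tau_j}|w_j|\}$. For large $n$ each sign therefore has probability between $1/3$ and $2/3$.

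The $i$th eigenvector, $i\le d$, has the value $O_{ji}/\sqrt{\tau_j}$ at site $j$, where $O$ is a $d\times d$ orthogonal matrix. Hence both $z_i$ and $(U'\boldsymbol\varepsilon)_i$ have the form

$$Z_i=\text{constant}+\sum_{j\text{ good}}O_{ji}w_j .$$

Put $g_i=\sum_{j\text{ good}}O_{ji}^2\le1$ and $\psi(x)=x^2/(\kappa^2+x^2)$. We have $EZ_i^2\ge\frac89\kappa^2g_i$, and $EZ_i^4\le C(EZ_i^2)^2$ with an absolute constant. The Paley–Zygmund inequality gives $E\psi(Z_i)\ge c_0g_i$, with $c_0$ absolute.

Let $i_0=\lceil d/2\rceil$, and let $\mathcal S$ be either $\{i\le i_0\}$ or $\{i_0\le i\le d\}$. Since $\sum_{i\le d}(1-g_i)\le d/4$, the sum $F=\sum_{i\in\mathcal S}\psi(Z_i)$ has mean at least $c_0d/4$.

The derivatives $\psi'$ and $\psi''$ are bounded. So changing the sign of $w_j$ changes $F$ by at most $C|\partial F/\partial w_j|+C$. By orthogonality, $\sum_j(\partial F/\partial w_j)^2\le Cd$. The Efron–Stein inequality now gives $\operatorname{var}F=O(d)$.

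Since $|x|^r\ge\kappa^r\psi(x)$ for $0<r\le2$, with probability tending to 1,

$$\sum_{i\ge i_0}|z_i|^{2/q}\ge\kappa^{2/q}c_0d/5,\qquad\sum_{i=1}^{i_0}(U'\boldsymbol\varepsilon)_i^2\ge\kappa^2c_0d/5 .$$

**The criterion overfits.** The criterion (3.1) vanishes at $\lambda=0$. So its minimizer $\hat\lambda$ satisfies

$$c_q\,b_{\hat\lambda i_0}^{p/q}\,\kappa^{2/q}c_0/5\le p/(p-1).$$

For all large $\kappa$, depending only on $p$ and $q$, this forces $a_{\hat\lambda i}\ge1/2$ for $i\le i_0$. Hence $\|A_{\hat\lambda}\boldsymbol\varepsilon\|^2\ge cn$, and Proposition 2.1 gives $\hat\lambda\le Cn^{-3}$. Approximating $f$ uniformly by smooth functions in (2.1) shows that $\|(I-A_{\hat\lambda})\mathbf f\|^2=o(n)$. Thus $L(\hat\lambda)\ge cn$. □

### Proof of Theorem 5.3

**Step 1: the scheme and a random curve.** Put

$$\kappa=\log^2n,\qquad t_0=M^4\kappa^3,\qquad\beta=\kappa M/\sqrt{t_0},\qquad\lambda_n=1/(\beta^2M)=M\kappa,$$

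$$T=\Big\lfloor\frac{n-2}M\Big\rfloor,\qquad\Lambda=\sum_{i=1}^T\frac1{t_0+i-1}=(1-5\gamma+o(1))\log n .$$

Divide $[0,1]$ into $M$ equal cells with centres $c_j$, and take $T$ observations in each. Within cell $j$, start from $\mu_0=0$. Place the $i$th point at $c_j-\mu_{i-1}/\beta$, truncated to the middle half of the cell. After seeing its response $y_i$, set $\mu_i=\mu_{i-1}+y_i/(t_0+i)$.

Let $\chi$ be smooth, supported in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac14,\frac14]$. With independent $\alpha_j\sim N(0,1/t_0)$, define

$$f(x)=\sum_j\chi(M(x-c_j))\{\alpha_j+\beta(x-c_j)\}.$$

**Step 2: the curve cannot be distinguished from zero.** In one cell, consider the ideal recursion, with no truncation and with $\chi$ replaced by 1. Then $y_i=e_i+\varepsilon_i$, where $e_i=\alpha_j-\mu_{i-1}$. By induction,

$$\mu_i=\sum_{l\le i}(\alpha_j+\varepsilon_l)/(t_0+i),$$

which is the posterior mean of $\alpha_j$. So $(e_i)$ is a centred Gaussian vector with

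$$\operatorname{cov}(e_i,e_l)=1/\{t_0+\max(i,l)-1\}.$$

This matrix has trace $\Lambda$. Its norm is at most 4, by the Schur test with weights $i^{-1/2}$.

The $y_i$ are the innovations of the recursion. They are thus independent $N(0,1+1/(t_0+i-1))$. Over all cells, their Kullback–Leibler divergence from pure noise is at most $M/t_0\to0$.

Let $\Omega$ be the event that $e_i^2\le4\log n/(t_0+i-1)$ for all $i$ in all cells. Its probability is at least $1-2/n$. On $\Omega$, for large $n$, all $|\alpha_j|$ and $|\mu_{i-1}|$ are at most $\beta/(4M)$. So the ideal and actual recursions coincide. Moreover $J(f)\le C\beta^2M^2=C/\kappa$, whence $\lambda_nJ(f)\le CM$.

The laws of the data under the random $f$ and under $f=0$ are therefore within $o(1)$ in total variation. So $\|\tilde{\mathbf f}\|^2=o_P(M\Lambda)$ under the random $f$ as well. In each cell, $\sum_ie_i^2$ has mean $\Lambda$ and variance at most $8\Lambda$. Hence $\|\mathbf f\|^2=(1+o_P(1))M\Lambda$, and

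$$\|\tilde{\mathbf f}-\mathbf f\|^2=(1+o_P(1))M\Lambda .$$

**Step 3: the eigenvalues.** Work on $\Omega$. Let $x_j^*=c_j-\alpha_j/\beta$, so that the points of cell $j$ are $x_j^*+e_i/\beta$. We bound three groups of eigenvalues.

First, Proposition 2.1 gives

$$\sum_{j\le M}\log(1+v_j/\lambda_n)\le M\log\frac n{\lambda_nM^4}+O(M)=(1+o(1))M\Lambda .$$

Second, interpolate $u_\theta$ linearly at $0,x_1^*,\dots,x_M^*,1$. This approximates $\Phi$ with rank at most $M$. The error at a point $x$ of cell $j$ is at most $|x-x_j^*|(2/M)^{1/2}\|\theta\|$. By (2.2), $\sum_{j>M}v_j/\lambda_n\le2\|\mathbf f\|^2$. By concavity of the logarithm, the indices $M<j\le2M$ then contribute $O_P(M\log\Lambda)$ to $D(\lambda_n)$.

Third, let $\Psi\theta$ be the vector of differences between $u_\theta$ and its tangent at $x_j^*$, taken at the points of each cell $j$, with zeros at $t=1,2$. Then $\Phi-\Psi$ has rank at most $2M$. The row of $\Psi$ at $x$ is supported in the cell of $x$ and has squared norm $|x-x_j^*|^3/3$. In each cell these squared norms sum to at most

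$$C(\log n)^{3/2}\beta^{-3}t_0^{-1/2}=C\lambda_n(\log n)^{3/2}/\kappa=o(\lambda_n).$$

Thus $\|\Psi\|^2=o(\lambda_n)$ in operator norm, and $\sum_{j>2M}v_j/\lambda_n=o(M)$.

Together, these bounds give $W(\lambda_n)\le(1+o_P(1))M\Lambda$ and $\operatorname{tr}A_{\lambda_n}\le3M$.

**Step 4: the loss at $\lambda_n$.** The squared bias is at most $\lambda_nJ(f)\le CM$.

Let $\Pi$ project onto the vectors that are linear in $x$ within each cell and arbitrary at $t=1,2$. For every $u$, the vector $\mathbf u-\Psi u''$ lies in the range of $\Pi$. So (2.1) gives

$$\|A_{\lambda_n}(I-\Pi)\boldsymbol\varepsilon\|^2\le\frac{\|\Psi'(I-\Pi)\boldsymbol\varepsilon\|^2}{\lambda_n}\le\frac{2\|\Psi'\boldsymbol\varepsilon\|^2}{\lambda_n}+2\|\Pi\boldsymbol\varepsilon\|^2 .$$

In the ideal recursion, each cell's contribution to $\Psi'\boldsymbol\varepsilon$ is a martingale in $L^2(\mathbb R)$, given $\alpha_j$. Its mean squared norm is $\sum_iE|e_i|^3/(3\beta^3)=o(\lambda_n)$. On $\Omega$ these contributions are orthogonal, so $\|\Psi'\boldsymbol\varepsilon\|^2/\lambda_n=o_P(M)$.

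It remains to show that $\|\Pi\boldsymbol\varepsilon\|^2\le CM$. In the ideal recursion the cells make independent contributions

$$T\bar\varepsilon^2+Z^2/Q,\qquad Z=\sum_i\varepsilon_i(e_i-\bar e),\qquad Q=\sum_i(e_i-\bar e)^2 .$$

We have $E(\sum_i\varepsilon_ie_i)^2=\Lambda$ and $\operatorname{var}(\sqrt T\bar e)\le4$, so $EZ^2\le C\Lambda$. Since $Z$ is a Gaussian polynomial of degree two, hypercontractivity gives $EZ^8\le C\Lambda^4$.

The variable $Q$ is a weighted sum of independent $\chi^2_1$ variables. The weights are at most 4, and their total is at least $\Lambda-4$. Hence $Ee^{-xQ}\le(1+8x)^{-(\Lambda-4)/8}$, and

$$EQ^{-4}=\frac16\int_0^\infty x^3Ee^{-xQ}\,dx\le C\Lambda^{-4}.$$

So the contributions have bounded second moments, and Chebyshev's inequality gives $\|\Pi\boldsymbol\varepsilon\|^2\le CM$. Therefore $L(\lambda_n)\le CM$ with probability tending to 1.

All the claims, including $J(f)\le1$, now hold with probability tending to 1 under the random $f$. By Fubini's theorem they hold for a nonrandom sequence $f_n$. □
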